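# Self-Scheduling Algorithm for Cooperative Tracking of Targets with Unknown Time-Varying Speeds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, we determine, up to logarithmic factors, how much a sensor network loses by not knowing when and how fast its targets will move. Each of $n$ sensors observes any one of $m$ targets per step, under arbitrary noise with a known bound. The network maintains a common estimate with latency $D$, and neither the targets nor the noise react to its randomization. The benchmark is the best strategy that is told in advance a speed limit for every target at every instant. We construct one algorithm, given no speed information, whose worst-case cumulative squared error is within a polylogarithmic multiple of $1+\min\{\kappa,H/D\}^2$ times this benchmark, for all speed limits simultaneously. Here $H=D+\lceil m/n\rceil$, and $\kappa$ is the longest path allowed in $H$ steps, in units of the accuracy of one observation. The factor $1+\min\{\kappa,H/D\}^2$ is unavoidable if the horizon is long and such a path fits in the field. Over long horizons, choosing targets independently of the data costs a factor of order at least $m/\log m$, even for $\kappa\le1$.**

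## I. INTRODUCTION

A network that follows more targets than it has sensors must decide both where to look and how long to remember. Both decisions depend on the targets' speeds. A hovering drone needs rare observations and long averaging, while a maneuvering one needs the opposite. The speeds differ between targets, change with time, and are not known beforehand.

Simultaneous perturbation stochastic approximation (SPSA) [2] can track a drifting parameter under unknown-but-bounded noise [3]. Erofeeva, Granichin, Granichina, Proskurnikov, and Sergeenko [1] combine it with a consensus protocol and give each target its own weight. Their sensors select targets uniformly at random, and the optimal choice of parameters is left open. Behind that choice lies a more basic question: can a network that knows nothing about the speeds compete with the best network that knows them all in advance?

Classical sensor scheduling starts from known stochastic models [4], [5]. Learning methods allocate samples among static sources with unknown variances [6], or compete with classes of schedules under changing age-of-information costs [7]. Adaptation to unknown variation is well understood for one sequence observed at every step [8], and in regression where the design may revisit any point [9]. Closest in spirit are the bandit algorithms of [10], [11], which adapt to unknown changes by rechecking arms at random on many scales. They bound the regret of playing one arm. A tracker pays for all targets at every step, so targets that maneuver together compete for the sensors. To our knowledge, no earlier result compares a tracker with every strategy that knows the entire future speed profile.

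We make this comparison for the measurement model of [1]. If no target can travel farther than the accuracy of one observation in $H=D+\lceil m/n\rceil$ steps, then advance knowledge of all maneuver times and intensities is worth only a polylogarithmic factor. The same holds for arbitrary speeds when $m=O(nD)$. In the remaining cases we find the price of adaptation up to logarithms, for long horizons and paths that fit in the field. We also show that, over long horizons, no estimator, and hence no choice of weights, can compensate for a data-independent choice of targets.

The setting has three restrictions. Every sensor can observe every target. Trajectories and noise do not react to the algorithm. Communication is described by a latency, after which all sensors share one estimate. The power of the logarithm is large and has not been optimized.

Several ingredients are borrowed. Sign randomization comes from [2], [3], random checks on many scales from [10], intersection of confidence intervals from [12], and dyadic time intervals from work such as [13]. The basic lower bound is an Assouad argument for adaptive sensing, as in [14]. The new elements are a rule for sharing the sensors and a proof that the congestion it creates is also paid for by the informed strategy.

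Section II fixes notation, and Section III describes the problem. The algorithm is given in Section IV and the theorems in Section V. Section VI contains examples, Section VII concludes, and the proofs are in the Appendix.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_\nu$ for a coordinate vector of $\mathbb R^d$, and $|\cdot|$ for cardinality. Throughout, $C$ denotes positive constants depending only on $d$. The relation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

A *dyadic interval* is a set of integers $[i2^j,(i+1)2^j)$ with $i,j\ge0$. Two dyadic intervals are nested or disjoint. For $s\ge1$, the maximal dyadic intervals contained in $[s,\infty)$ partition it. Each is the right half of its parent, so their lengths strictly increase.

## III. MULTI-SENSOR MULTI-TARGET PROBLEM

There are $n$ sensors and $m$ targets. At step $t=0,\dots,T-1$, target $l$ has position $\mathbf r_t^l$ in the field $\Omega=[-R,R]^d$.

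### A. Measurements

At every step, each sensor $i$ may take one *look*. It selects a target $l$ and points $\mathbf x^\pm\in\Omega$, and obtains
$$y^\pm=\|\mathbf x^\pm-\mathbf r_t^l\|^2+v_t^{i,\pm},\qquad |v_t^{i,\pm}|\le c_v .$$
This is the measurement model of [1], with both measurements of an SPSA pair taken at the same step.

Put $\sigma=c_v/(2R)$. With a fresh uniform sign $\Delta$ and $\mathbf x^\pm=\pm R\Delta\mathbf e_\nu$, a look gives the *reading*
$$z=\Delta\frac{y^--y^+}{4R}=r_t^{l,\nu}+\Delta\frac{v_t^{i,-}-v_t^{i,+}}{4R}.\tag{1}$$
Its error has zero mean and absolute value at most $\sigma$.

### B. Strategies

Measurements made at step $t$ become available to the network at step $t+D$, where $D\ge1$ is an integer. A *strategy* chooses the looks at step $t$ and common estimates $\hat{\mathbf r}_t^l$ from the available measurements and shared random numbers. It is otherwise unrestricted, and need not use (1). Its loss is
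$$\sum_{t=0}^{T-1}\sum_{l=1}^m\|\hat{\mathbf r}_t^l-\mathbf r_t^l\|^2.\tag{2}$$
A strategy is *blind* if its choice of targets does not depend on the measurements. The selection rule of [1] has this property. We use the notation
$$M=md,\qquad H=D+\lceil m/n\rceil,\qquad L=\lceil\log_2(4MnT)\rceil .$$

## IV. SELF-SCHEDULING ALGORITHM

The algorithm $\mathcal A$ treats each of the $M$ target coordinates as a scalar *channel*.

**Rounds and streams.** Let $P$ be the least number of the form $2^jD$, $j\ge1$, with $nP\ge2L^2$. Let $q\ge1$ be the largest power of two with $2qL^2\le nP$. Then
$$\frac{2L^2}{n}\le\frac Pq<\frac{4L^2}{n},\qquad P\le4L^2D.\tag{3}$$
Round $k$ consists of the steps $kP\le t<(k+1)P$. Round $0$ is idle. In each later round, looks are taken in the first half, and the second half is left for communication. The looks are divided among $L^2$ *streams* $(j,b)$, $0\le j,b<L$, each receiving $q$ looks per round. Put
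$$w_b=\max\{1,2^b/q\},\qquad \rho_b=\sigma\sqrt{8L/2^b}.$$
A dyadic interval of $w_b$ rounds is called a *$b$-span*.

**Epochs and cohorts.** Each channel divides the rounds into *epochs*, the first starting at round $1$. Suppose that its current epoch started at round $s$. At round $k$, its *age* is $a=k-s+1$. Its *home* is the largest dyadic interval of rounds that contains $k$ and lies in $[s,\infty)$.

Channels with the same home form a *cohort*, whose *rank* is $j$ if the home has length $2^j$. There is at most one cohort of each rank at any time. After the first round of its home, a cohort can only lose members. The *load* $N$ of a channel is the largest initial size of the cohorts to which it has belonged in the current epoch.

Each channel keeps an interval $J$, initially $\mathbb R$. Every round $k\ge1$ has four stages.

1. **Selection.** If a $b$-span begins at $k$ and $w_b\le2^j$, stream $(j,b)$ selects $qw_b/2^b$ current members of the cohort of rank $j$ uniformly at random, or all members if there are fewer. During the span, each selected channel receives a *burst* of $2^b$ readings (1). The stream's looks are grouped into bursts in advance.

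2. **Acceptance.** A burst completed in this round, with mean $\bar z$, is accepted if
$$2^bN\le qa.\tag{4}$$
In that case $J$ is replaced by $J\cap[\bar z-2\rho_b,\bar z+2\rho_b]$.

3. **Restart.** If $J$ is now empty, the epoch ends. The channel's unfinished bursts are abandoned, $J$ is reset to $\mathbb R$, and a new epoch starts at round $k+1$.

4. **Output.** If $J$ is bounded, let $h_k$ be its midpoint. Otherwise take the latest round in which the channel received a burst with $w_b=1$, and let $h_k$ be the mean of the largest such burst of that round. If there was none, put $h_k=0$. The estimate during round $k+1$ is the projection of $h_k$ onto $[-R,R]$.

The estimate in rounds $0$ and $1$ is zero.

Short bursts find large, brief deviations, and long bursts find small, persistent ones. Ranks receive equal shares of the sensors, so a few frequently restarting channels do not compete with many quiet ones. Condition (4) makes every restart a certificate of motion large enough to matter at the current load.

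Only the sums of readings within bursts must be exchanged, which gives at most $ML$ numbers per round. On a fixed strongly connected graph, they can be collected along an in-tree and returned along an out-tree. Thus $D=2n$ suffices even if each sensor listens to one neighbor per step.

## V. MAIN RESULT

A *speed profile* is an array $\delta=(\delta_t^l)$ of nonnegative numbers, with $\delta_t^l=0$ for $t=0$ and $t\ge T$.

*Assumption 1:* The targets stay in $\Omega$, and $\|\mathbf r_t^l-\mathbf r_{t-1}^l\|\le\delta_t^l$ for $1\le t<T$. Their initial positions are unknown.

*Assumption 2:* The noise is an arbitrary array with $|v_t^{i,\pm}|\le c_v$.

*Assumption 3:* Trajectories and noise are fixed independently of the strategy's random numbers.

*Assumption 4:* The parameters $d,m,n,D,T,R,c_v$ are known, $0<\sigma\le R$, and $T\ge H$.

**Definition.** The *risk* $\mathcal E(\mathcal S,\delta)$ of a strategy $\mathcal S$ is the supremum of its expected loss (2) under Assumptions 1–3. The *informed risk* is
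$$\mathcal E^*(\delta)=\inf_{\mathcal S}\mathcal E(\mathcal S,\delta).$$
The strategy in this infimum may be designed for the particular profile $\delta$.

The abruptness of a profile is measured by
$$\kappa(\delta)=\frac1\sigma\max_{l,t}\sum_{\tau=t}^{t+H-1}\delta_\tau^l,\qquad\text{and we put}\qquad\Lambda(\kappa)=1+\min\{\kappa,H/D\}^2 .$$

A *block* is a set of steps $B=[iw,(i+1)w)$ with $i\ge0$ and $w=2^jD\le T$, $j\ge0$. Define
$$V^l(B)=\min\Big\{2R,\sum_{t\in B}\delta_t^l\Big\},\qquad
\Phi(B)=\min_{U\subseteq\{1,\dots,m\}}\Big[\frac{\sigma^2|U|^2}{n}+|B|\sum_{l\notin U}V^l(B)^2\Big].$$
The bracket represents the cost of sharing the sensors among the targets in $U$ and neglecting the motion of the others. Finally, let $G(\delta)=G_0+G_1+G_2$, where
$$G_0=mHR^2,\qquad G_1=D\sum_{|B|=D}\sum_lV^l(B)^2,\qquad G_2=\sum_B\Phi(B).$$
These terms account for initial acquisition, latency, and competition for sensors.

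**Theorem 1:** If Assumptions 1–4 hold, *then* for every speed profile $\delta$,
$$\frac{G(\delta)}{CL}\le\mathcal E^*(\delta)\le\mathcal E(\mathcal A,\delta)\le C\,\Lambda(\kappa(\delta))\,L^{11}G(\delta).\tag{5}$$
In particular, the algorithm $\mathcal A$, which does not use $\delta$, satisfies
$$\mathcal E(\mathcal A,\delta)\lesssim\Lambda(\kappa(\delta))\,L^{12}\,\mathcal E^*(\delta)\qquad\text{for all }\delta .$$

One may take $\delta_t^l$ to be the actual step lengths of given trajectories. The expected loss of $\mathcal A$ on them is then within this factor of the best guarantee available for targets that never move faster than they do.

The next theorem shows that $\Lambda$ cannot be removed and that feedback in the choice of targets is essential.

**Theorem 2:** Let Assumptions 1–4 hold and $T\ge nm^5D^2R^2/\sigma^2$.

a) For every $0\le\kappa\le R/\sigma$ and every strategy $\mathcal S$, there is a profile with $\kappa(\delta)\le\kappa$ such that
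$$\mathcal E(\mathcal S,\delta)\ge C^{-1}\Lambda(\kappa)\,\mathcal E^*(\delta).$$

b) For every blind strategy $\mathcal S$, there is a profile with $\kappa(\delta)\le1$ such that
$$\mathcal E(\mathcal S,\delta)\ge\frac{m}{C\log(2m)}\,\mathcal E^*(\delta).$$

Both theorems are proved in the Appendix.

## VI. EXAMPLES

We illustrate Theorem 1 analytically.

*Fast and motionless targets.* Let $k$ targets have constant speed limit $\bar\delta$, and let the rest be motionless. Put $w_*=(\sigma^2k/(n\bar\delta^2))^{1/3}$ and suppose that $D\le w_*\le\min\{T/4,R/\bar\delta\}$. A block of length $w$ inside $[1,T)$ has
$$\Phi(B)\asymp\min\{\sigma^2k^2/n,\ kw^3\bar\delta^2\}.$$
The contributions to $G_2$ decrease geometrically on both sides of $w_*$, and $G_1\lesssim kTD^2\bar\delta^2$. Hence
$$G_1+G_2\asymp Tk\,(\sigma^2k\bar\delta/n)^{2/3}.\tag{6}$$
This expression does not involve $m$. The algorithm is told neither $k$, nor $\bar\delta$, nor which targets move.

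*Targets that maneuver in turn.* Let target $l$ have speed limit $\bar\delta$ during the $l$-th of $m$ equal parts of the horizon, and zero otherwise. Keep the preceding conditions with $k=1$. A block of length $w\le T/m$ involves at most two moving targets, and a longer block involves at most $3wm/T$. Therefore
$$G\lesssim G_0+T(\sigma^2\bar\delta/n)^{2/3}.$$
If the same path lengths are spread evenly over time, then $k=m$ and the speed is $\bar\delta/m$. For long horizons, (6) then gives a value $m$ times larger. Thus the algorithm exploits the timing of maneuvers, which a guarantee based only on total path lengths cannot express.

## VII. CONCLUSION

For a network with a common delayed estimate and non-reacting targets, we determined the price of unknown time-varying speeds up to logarithmic factors. For long horizons and $\kappa\le R/\sigma$, it is $1+\min\{\kappa,H/D\}^2$, and one algorithm attains it without any speed information. The best logarithmic factor remains open, as do the cases of restricted visibility and of sensors that report different local estimates.

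## APPENDIX

### A. The lower bound in Theorem 1

For an interval $B$ of $w$ steps, let $B'$ denote the next $w$ steps. Consider a family of such intervals for which the sets $B\cup B'$ are disjoint and lie in $[0,T)$. Choose amplitudes
$$0\le A_{l,B}\le\min\Big\{R,\sum_{t\in B}\delta_t^l\Big\}.$$

We generate trajectories at random. All targets start at the origin, and an independent fair coin $\omega_{l,B}$ is tossed for each pair $(l,B)$. On heads, target $l$ travels distance $A_{l,B}$ along the first axis during $B$, obeying its speed limits. It sets off toward the origin, or in the positive direction if it is there. No other motion occurs. These trajectories satisfy Assumption 1.

Let the noise values be independent with density $\varphi(v)=c_v^{-1}\cos^2(\pi v/(2c_v))$ on $[-c_v,c_v]$. For a given strategy, let $n_{l,B}$ be the expected number of looks at target $l$ during $B\cup B'$.

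**Lemma 1:** Every strategy satisfies
$$\mathcal E(\mathcal S,\delta)\ge\sum_B\sum_l\frac{wA_{l,B}^2}{4}\Big(\frac14-\frac{20A_{l,B}^2\,n_{l,B}}{\sigma^2}\Big).\tag{7}$$

*Proof.* Fix $(l,B)$ and write $A=A_{l,B}$. Let $\mathcal I$ be the mutual information between $\omega_{l,B}$ and all measurements up to the end of $B'$, conditional on the other coins and the strategy's random numbers.

Apply the chain rule to the measurements in order. Only measurements of target $l$ during $B\cup B'$ contribute. Given the past, such a measurement has one of two densities $\varphi_0,\varphi_1$, which are translates of $\varphi$ at most $4RA$ apart. Let $p_0,p_1$ be the current conditional probabilities of the coin. Bounding relative entropy by the $\chi^2$ divergence, the contribution is at most
$$p_0p_1\int\frac{(\varphi_0-\varphi_1)^2}{p_0\varphi_0+p_1\varphi_1}\le\int\frac{(\varphi_0-\varphi_1)^2}{\varphi_0+\varphi_1}\le2\int(\sqrt{\varphi_0}-\sqrt{\varphi_1})^2 .$$
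Since $\int((\sqrt\varphi)')^2=\pi^2/(4c_v^2)$, this is at most
$$2(4RA)^2\frac{\pi^2}{4c_v^2}\le\frac{20A^2}{\sigma^2}.$$
A look contains two measurements, so $\mathcal I\le40A^2n_{l,B}/\sigma^2$.

By Pinsker's inequality, any guess of the coin is wrong with probability at least $\frac12-\sqrt{\mathcal I/2}\ge\frac14-\mathcal I/2$. At a step of $B'$, guess the coin by rounding the estimate to the nearer of the two possible positions. A wrong guess implies squared error at least $A^2/4$. Summing gives (7), since the risk dominates the average over trajectories and noise. ∎

*Acquisition.* Place motionless targets independently and uniformly at $\pm R\mathbf e_1$, and use zero noise. During the first $D+\lfloor m/(2n)\rfloor\ge H/3$ steps, the available measurements concern at most $m/2$ targets. The signs of the other targets remain conditionally uniform, and each contributes expected error at least $R^2$. Hence $\mathcal E^*\ge G_0/6$.

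*Competition.* Fix a block length $w$. Use the blocks with $B'\subset[0,T)$ whose indices have a given parity. For such a block, put
$$Y_l=\min\{wV^l(B)^2,\ \sigma\sqrt{\Phi(B)/n}\}.$$
We claim that $\sum_lY_l\ge\Phi(B)$. Let $U$ be the set of targets for which the second entry is smaller. If $\sigma|U|/\sqrt n\ge\sqrt{\Phi(B)}$, the sum over $U$ already suffices. Otherwise that sum is at least $\sigma^2|U|^2/n$, and the claim follows from the definition of $\Phi(B)$.

Choose $wA_{l,B}^2=\eta Y_l$ with $\eta=1/320$. These amplitudes are admissible. Since $\sum_ln_{l,B}\le2nw$, the contribution of $B$ to (7) is at least
$$\frac\eta{16}\sum_lY_l-\frac{10n\eta^2}{\sigma^2}\max_lY_l^2\ge\Big(\frac\eta{16}-10\eta^2\Big)\Phi(B)=\frac\eta{32}\Phi(B).$$
Apply this to both parities. At most two blocks meeting $[0,T)$ are omitted, and each has $\Phi(B)\le\sigma^2m^2/n\le G_0$. Thus $\sum_{|B|=w}\Phi(B)\lesssim\mathcal E^*$. There are at most $L$ block lengths, so $G_2\lesssim L\mathcal E^*$.

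*Latency.* Use the same construction with $w=D$ and $A_{l,B}=V^l(B)/2$. The move can be made within $\lceil D/2\rceil$ consecutive steps of $B$, say starting at $t_1$. Estimates up to step $t_1+D-1$ are independent of the coin, and the move is complete during at least $D/2$ of these steps. They contribute expected loss at least $DV^l(B)^2/32$. Each of the at most two omitted blocks adds at most $4G_0$ to $G_1$. Hence $G_1\lesssim\mathcal E^*$, which proves the first inequality in (5).

### B. The upper bound in Theorem 1

Fix trajectories and noise, and keep the targets motionless after step $T-1$. Let $K$ be the last complete round. If $K<1$, then $T<2P$ and the loss is at most $CL^2G_0$. Assume $K\ge1$, and consider epochs within rounds $1,\dots,K$. Since $Kq\le nT<2^L$, all ranks and burst levels used below are less than $L$.

For a channel, let $\theta_t$ be its true value and put $\varepsilon_k=|h_k-\theta_{kP}|$. For a dyadic interval $I$ of rounds, write $V(I)=V^l(B)$, where $l$ is the channel's target and $B$ is the set of steps of $I$. This bounds the oscillation of $\theta$ on $I$. Put $V_k=V(\{k\})$. By (3) and the Cauchy–Schwarz inequality,
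$$P\sum_{\text{channels}}\sum_kV_k^2\lesssim(P/D)^2G_1\lesssim L^4G_1.\tag{8}$$
For an epoch $e$, let $N_e$ be its final load and put $u_e=4LN_e/q$.

**Step 1: a good event.** A $b$-span $I$ that begins during an epoch lies within the channel's current home. Given the past, the channel is therefore selected for $I$ with probability
$$p(I)\ge\min\{1,qw_b/(2^bN)\},\tag{9}$$
where $N$ is its current load.

Call $I$ *bad* for the channel if two conditions hold at its beginning: inequality (4) is satisfied, and $J$ is at distance more than $3\rho_b$ from the convex hull of the values of $\theta$ on $I$. The trajectory is fixed, so badness is determined before the selection for $I$.

Consider the following two properties.

- **(E1)** In every completed burst of size $2^b$, the mean of the reading errors has absolute value at most $\rho_b$.
- **(E2)** Fix any channel, level $b$, and round $s$. Among the $b$-spans beginning in $[s,K]$, mark either all of them or only the bad ones. In both cases, the probabilities $p(I)$ of the marked spans preceding the first selected marked span sum to at most $4L$. If none is selected, the sum is over all marked spans.

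There are at most $nT$ predetermined groups of looks. By (1) and Hoeffding's inequality, (E1) fails with probability at most $2nTe^{-4L}$.

For (E2), consider the process equal to $\exp(\sum p(I))$, summed over the marked spans so far, until a marked span is selected, and equal to zero from then on. It is a nonnegative supermartingale because $(1-p)e^p\le1$. The maximal inequality and a union bound give failure probability at most $2MLKe^{-4L}$.

The total failure probability is at most $2^{-L}$. The loss never exceeds $4R^2MT$, so failure contributes at most $R^2$ to its expectation. From now on, assume (E1) and (E2).

An unselected span has $p(I)<1$. Thus (9) and (E2) imply:

- **(a)** Consecutive unselected $b$-spans beginning in an epoch $e$ have total length at most $2^bu_e$.
- **(b)** A run of rounds without a burst of level $0$ has length at most $4LM/q$, even across epochs.
- **(c)** Apart from a restart round, at most $2^{b+1}u_e$ rounds of $e$ lie in bad $b$-spans that begin in $e$.

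To check (c), suppose that a bad span is selected. The load stays constant during it, so its burst is accepted unless the epoch has already ended. By (E1), the resulting interval misses $J$. Hence this is the last $b$-span beginning in $e$. The unselected bad spans have total length at most $2^bu_e$. The selected one either is the restart round, if $w_b=1$, or has length $2^b/q\le2^bu_e$.

**Step 2: two crude bounds.** Put $W=2(\lfloor4LM/q\rfloor+1)$, so that $WP\lesssim L^3H$ by (3). For $k\ge W$, let $O_k$ be the oscillation of $\theta$ over rounds $k-W+1,\dots,k$. Then
$$\varepsilon_k\le3\rho_0+O_k.\tag{10}$$
Indeed, by (b), a burst of level $0$ occurred in the last $W/2$ rounds. This proves (10) when $J=\mathbb R$. If $J$ is bounded and the age exceeds $W$, that burst was accepted in the current epoch. If $J$ is bounded and the age is at most $W$, every accepted burst of the epoch lies within the last $W$ rounds. In both cases (10) follows from (E1).

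The definition of $\kappa=\kappa(\delta)$ and the Cauchy–Schwarz inequality give, respectively,
$$O_k\lesssim L^3\kappa\sigma,\qquad P\sum_{\text{channels}}\sum_{k\ge W}O_k^2\lesssim(WP/D)^2G_1\lesssim L^6(H/D)^2G_1.\tag{11}$$

If $N_e\le q$, every round of $e$ satisfies the additional bound
$$\varepsilon_k^2\lesssim L\sigma^2N_e/q+V_k^2.\tag{12}$$
To see this, choose $b$ with $q/(2N_e)<2^b\le q/N_e$. The channel receives an accepted one-round burst of level $b$ in every round of $e$. The value $h_k$ lies in its interval or, after a restart, is the mean of a burst at least as large from the same round.

**Step 3: the cost of an epoch.** Fix $e$ and write $u=u_e$ and $g_b=\lceil2^bu\rceil\ge w_b$. Call level $b$ *ripe* at age $a$ if $a\ge8g_b$.

Suppose that $k\in e$ is not a restart round, level $b$ is ripe at $k$, and the $b$-span $I$ containing $k$ is not bad. We claim that
$$\varepsilon_k\le7\rho_b+V(I).\tag{13}$$
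The $b$-spans contained in ages $g_b+1,\dots,7g_b$ have total length at least $4g_b$. By (a), one of them was selected. Its burst was accepted because $g_b\ge2^bN_e/q$.

The span $I$ begins after age $7g_b$. At its beginning, (4) holds and $J$ has length at most $4\rho_b$. This interval contains $h_k$. Since $I$ is not bad, it is also within $3\rho_b$ of the convex hull of the values of $\theta$ on $I$. This proves (13).

Call a round of $e$ *exceptional* if its age is below $8g_0$, if it is a restart round, or if it is a bad $0$-span. By (c), there are at most $C(u+1)$ such rounds.

If $N_e\le q$, then (12) bounds the sum of their $\varepsilon_k^2$ by $CL\sigma^2u+C\sum_{k\in e}V_k^2$. If $N_e>q$, there are at most $Cu$ exceptional rounds. By (10), those with $k\ge W$ contribute at most $CL\sigma^2u$, plus twice the sum of their $O_k^2$.

Now let $k$ be nonexceptional, with age $a$ and largest ripe level $\beta$. From $8\le a<8\lceil2^{\beta+1}u\rceil$ we get $a<32\cdot2^\beta u$. There are three cases.

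- If $\varepsilon_k>8\rho_0$, then (13) with $b=0$ gives $\varepsilon_k\le8V_k$.
- If $\varepsilon_k\le8\rho_\beta$, then $\varepsilon_k^2\lesssim L\sigma^2u/a$. These rounds contribute at most $CL^2\sigma^2u$.
- Otherwise, $8\rho_b<\varepsilon_k\le8\rho_{b-1}$ for some $1\le b\le\beta$. Then $\varepsilon_k^2\le128\rho_b^2$. By (13), the $b$-span $I$ containing $k$ is bad or satisfies $V(I)>\rho_b$.

In the third case, (c) bounds the contribution of bad spans by $C\sum_b2^bu\rho_b^2\lesssim L^2\sigma^2u$. If $V(I)>\rho_b$ and $w_b=1$, then $\varepsilon_k\lesssim V_k$.

It remains to count spans with $V(I)>\rho_b$ and $w_b>1$, over all channels and epochs. The length of such a span determines $b$. Its block $B$ satisfies
$$|B|V^l(B)^2>Pw_b\rho_b^2\ge\sigma^2/n.$$
Because $|U|^2\ge|U|$, at most $n\Phi(B)/\sigma^2$ targets satisfy this inequality. Each corresponding channel contributes at most $128Pw_b\rho_b^2\lesssim L^3\sigma^2/n$ to $P\sum\varepsilon_k^2$. The total is at most $CL^3G_2$.

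Put
$$Z=\frac{\sigma^2}{n}\sum_eN_e,$$
where the sum is over the epochs of all channels. By (3), $P\sigma^2\sum_eu_e\lesssim L^3Z$. The error of a channel during round $k+1$ is at most $\varepsilon_k+V_k+V_{k+1}$, and rounds $0,\dots,W$ contribute at most $CL^3G_0$. Collecting the preceding estimates and using (8) and (11), we obtain
$$\text{loss}\lesssim L^4G(\delta)+L^5Z+\min\{\kappa^2L^9Z,\ (H/D)^2L^6G_1\}.\tag{14}$$

**Step 4: the total load.** We prove that
$$Z\lesssim L^2(G_0+G_2).\tag{15}$$

Suppose that an epoch $e$ ends by a restart at age $a_e$. Its accepted intervals have empty intersection, so two of them are disjoint. At least one of the two, of level $b$ say, was accepted in the last round. By (E1), the means of $\theta$ over the two bursts differ by more than $\rho_b$. Condition (4) now gives
$$(\text{oscillation of }\theta\text{ on }e)^2\ge\frac{8L\sigma^2N_e}{qa_e}.\tag{16}$$

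Give such an epoch *type* $i$ if $2^i\le a_e<2^{i+1}$. The unfinished epochs, of which there are at most $M$, form one more type. There are at most $L+1$ types.

Each $N_e$ is the initial size of a cohort containing $e$. Thus $\sum_eN_e$ is at most the sum of the squared initial sizes of all cohorts. Split each cohort by type and apply the Cauchy–Schwarz inequality. Since an epoch belongs to at most $L$ cohorts,
$$\sum_eN_e\le(L+1)L\Big(M^2+\sum_i\Pi_i\Big).\tag{17}$$
Here $\Pi_i$ counts ordered pairs of type-$i$ epochs that overlap in time, including equal pairs.

Fix $i$. The *anchor* of a type-$i$ epoch is its first round $\xi$ divisible by $2^i$. The epoch starts in $(\xi-2^i,\xi]$ and lies in $(\xi-2^i,\xi+2^{i+1})$. Let $\mu_\xi$ be the number of type-$i$ epochs with anchor $\xi$. Anchors of overlapping epochs differ by at most $2\cdot2^i$, so
$$\Pi_i\le5\sum_\xi\mu_\xi^2.$$

The epochs with anchor $\xi$ belong to distinct channels. At round $\xi$, they all have the same home, namely the largest dyadic interval beginning at $\xi$. Consequently, each has $N_e\ge\mu_\xi$.

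These epochs are covered by the same three blocks of $2^iP$ steps. By (16) and (3), for each epoch one of the three blocks satisfies
$$|B|V^l(B)^2\ge\frac{2^iP}{9}\cdot\frac{8L\sigma^2\mu_\xi}{q2^{i+1}}\ge\frac{\sigma^2\mu_\xi}{n}.$$
Hence some block $B$ satisfies this for at least $\mu_\xi/(3d)$ distinct targets. Any set $U$ either contains or omits at least half of them. In both cases the bracket defining $\Phi(B)$ is at least $(\sigma^2/n)(\mu_\xi/(6d))^2$.

Each block is used by at most three anchors, so
$$\frac{\sigma^2}{n}\Pi_i\lesssim\sum_{|B|=2^iP}\Phi(B).$$
Also $\sigma^2M^2/n\lesssim G_0$. Thus (17) gives (15), and substitution into (14) completes the proof of Theorem 1. ∎

### C. The proof of Theorem 2

The ratio $\mathcal E(\mathcal S,\delta)/\mathcal E^*(\delta)$ is always at least one. We may therefore assume that $\min\{\kappa,H/D\}$ in a), and $m$ in b), exceeds a large constant depending on $d$.

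*Part a).* Put $\tau=\lfloor m/(4n)\rfloor$ and $A=\sigma\min\{\kappa,H/D\}/6$. Then $H\le6\tau$, $\tau\ge2(D+d)$, and $A\le R$.

Divide time into periods of $2\tau$ steps. No motion is allowed in the first $m$ periods. In each later complete period, one designated target has speed limit $A/\tau$ during the first half. All other limits are zero. Every such profile has $\kappa(\delta)\le6A/\sigma\le\kappa$.

An informed strategy directs all sensors to target $l$ in period $l\le m$, and afterwards to the designated target. It cycles through the coordinates using (1). From $D+d$ steps after a period begins until $D$ steps after it ends, it estimates that target by the latest available readings. At other times, it uses the means from the second half of the target's last available period.

Each such vector of means has mean-square error at most $C\sigma^2/(n\tau)\lesssim\sigma^2/m$. Motion over $D+d$ steps is at most $(D+d)A/\tau\lesssim\sigma$. After initialization, at most two targets at a time therefore have mean-square error $O(\sigma^2)$, and all others have $O(\sigma^2/m)$. Hence
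$$\mathcal E^*(\delta)\lesssim m^2\tau R^2+\sigma^2T\lesssim\sigma^2T.\tag{18}$$

Now fix $\mathcal S$ and use zero noise. Choose the designated targets independently and uniformly. In each period, let the designated target move by $A$ or stay still according to a fair coin, as in Appendix A.

Condition on the preceding periods and on the strategy's random numbers. In the run with no motion in this period, the strategy looks at no more than $2n\tau\le m/2$ targets. With probability at least $1/2$, the designated target is not among them. Both outcomes of the coin then produce the same estimates throughout the period. Its second half therefore has expected loss at least $\tau A^2/8$.

There are at least $T/(4\tau)$ such periods. Some profile thus has $\mathcal E(\mathcal S,\delta)\ge A^2T/32$. Together with (18), this proves a).

*Part b).* A blind strategy has a target $l$ that receives at most $nT/m$ looks in expectation, whatever the trajectories and noise. Put $w=mD$ and $A^2=\sigma^2/(640nD)$. Allow only this target to move, with limit $A$ at the positive multiples of $2w$ and zero otherwise. Since $H\le2w$, we have $\kappa(\delta)\le1$.

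Apply Lemma 1 to the intervals $[2iw,(2i+1)w)$ for $1\le i\le i_0$, where $i_0=\lfloor T/(2w)\rfloor-1\ge T/(4w)$. Since $\sum_Bn_{l,B}\le nT/m\le4nDi_0$,
$$\mathcal E(\mathcal S,\delta)\ge\frac{i_0wA^2}{32}\ge\frac1C\cdot\frac Tw\cdot\frac{\sigma^2m}{n}.\tag{19}$$

An informed strategy spends the first $m^3D$ steps cycling through all channels. It keeps the resulting means for the motionless targets. Initialization and the subsequent errors on these targets contribute at most
$$C\Big(m^4DR^2+\frac{T\sigma^2}{nw}\Big)\lesssim\frac{T\sigma^2}{nw}.$$

Afterwards, all sensors cycle through the coordinates of target $l$. For $2(D+d)$ steps after a permitted jump, the strategy retains its previous estimate, at cost $O(\sigma^2/n)$. It then averages the available readings taken since the jump. At $t$ steps after the jump, the mean-square error is $O(\sigma^2/(nt))$. Summing over $2D\le t\le2w$ and over the jumps gives
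$$\mathcal E^*(\delta)\lesssim\frac Tw\cdot\frac{\sigma^2\log(2m)}{n}.$$
Comparison with (19) proves b). ∎
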